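# All-Size Verification of Translation-Invariant Topological Codes on the Torus: Approximate Cutoffs and Exact Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic verifiers for quantum error correcting (QEC) programs check one code size at a time, while a scalable program must be correct at every size. We determine how much finitely many checks can prove for two-dimensional translation-invariant topological stabilizer codes on the $L\times L$ torus. First, we prove a cutoff theorem. There are constants $C$ and $\pi$, computable from the code, such that the normalized distance $d(L)/L$ varies by at most $\varepsilon$ over all sizes $L\ge 2^{C\log^2(1/\varepsilon)}$ in a residue class modulo $\pi$. The same holds for the circuit-level distance of translation-invariant Clifford memory programs with local syndrome and flag bits and finitely many charges. Second, the slack cannot be removed. It is undecidable whether such a code has $d(L)=8L$ for all $L$, even if the alternative is a deficit linear in $L$. It is also undecidable whether a periodic, constant-depth CNOT circuit for the toric code, with auxiliary qubits and gates of bounded range, preserves the distance at every size. The constants are large, and open boundaries are not treated.

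## 1 Introduction

Fault-tolerant architectures are designed as families. One unit cell of checks and gates is repeated over a lattice, and the lattice is enlarged until the logical error rate is low enough. The central correctness claim is therefore infinite: at every size $L$, an undetected logical error needs at least $cL$ faults.

Symbolic execution [2, 3] and exact distance solvers [4] establish such claims for individual sizes. Huang, Zhou, Fang, Zhao and Ying [1] built a program logic for QEC with two implementations. Their SMT-based verifier is automatic and reaches the distance-11 surface code. Their Coq-based verifier handles scalable codes, but a person must write the proof. They propose merging the two levels as future work. Ye and Palsberg [5] have since proved circuit-level bounds for entire families, starting from supplied invariants.

This leaves a basic question. *Can the automatic verification of finitely many instances establish the correctness of a scalable program?* We answer it for two-dimensional translation-invariant topological codes on the torus. It can if any fixed fraction of the distance is conceded, and it cannot if only $o(L)$ is conceded.

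**Technical challenge.** Each direction faces an obstacle.

- *Logical errors do not rescale.* A fault may flip many detectors, so a lightest logical error is a branching network, possibly with structure at every scale. Repeating a cheap pattern gives upper bounds at large sizes. A verifier needs lower bounds, so it must exclude cheap patterns that first appear beyond the sizes it has checked.
- *The constraints are linear.* Faults superpose, and Gröbner bases decide whether a given syndrome can be produced. An undecidability proof must therefore compute with the weight alone, within a budget of $O(L)$ faults on $L^2$ sites.

**Contributions.**

- *A cutoff theorem* (Section 4). For every translation-invariant fault model with finitely many charges, $d(L)/L$ converges along residue classes at the computable rate $2^{-c\sqrt{\log L}}$. This covers all two-dimensional translation-invariant topological qubit codes and their usual memory programs. The main tool is a covering lemma: almost all of an optimal network consists of bounded pieces, each attached to the rest at two narrow ends.
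- *A proof rule with finitely many premises* (Section 4.1). The rule derives a bound for all sizes from instance checks. It is sound, and it proves every true bound $d(L)\ge cL$ with $c$ strictly below the asymptotic slopes.
- *Undecidability of exact verification* (Section 5). We reduce the halting problem to the distance of topological CSS codes, and to distance preservation by CNOT circuits for the toric code. The unit cell grows with the simulated machine.

**Comparison to existing works.** It is known that these codes have distance $\Theta(L)$ and are locally equivalent to stacks of toric codes [7, 8, 9]. A local equivalence changes weights by a constant factor, which is the quantity to be verified. The approximation scheme of Gu, Wang and Kubica [10] performs minimum-weight decoding at a given size and does not compare sizes. The certificates of [5] give exact bounds for particular families, and Theorem 5.2 shows that no effective certificate system can do so for all toric code circuits. To our knowledge, neither a general cutoff nor undecidability was known for this problem.

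## 2 Motivating example: The toric code

### 2.1 Basic Notations and Concepts

We consider Clifford programs with Pauli faults and ignore phases. A *detector* is a parity of measurement outcomes that is fixed in the absence of faults. The *syndrome* of a fault set is the set of detectors it flips, and its *weight* is the number of faults. The *distance* $d$ is the least weight of a fault set with empty syndrome that leaves a logical error. The last round of measurements is taken to be ideal.

In the style of [1], correctness at size $L$ is the Hoare triple

$$\Big\{\textstyle\sum_i e_i\le t\ \wedge\ \Phi\Big\}\ S_L\ \{\Phi\}.\tag{1}$$

Here the $e_i$ indicate faults and $\Phi$ ranges over stabilizer assertions for logical states. Some decoder reading the detectors makes (1) valid exactly when $2t<d(L)$. We therefore work with $d(L)$.

### 2.2 The toric code

Qubits lie on the edges of an $L\times L$ periodic grid. An $X$ fault flips the checks at the two ends of its edge. It can be viewed as moving a charge by one step. A logical error carries a charge around the torus, so $d(L)=L$.

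Suppose now that some combination of $n$ faults carries a charge $n+1$ steps horizontally. Then $d(L)=L-\lfloor L/(n+1)\rfloor$. Every instance with $L\le n$ has full distance, although the family does not.

In this example, a defect that appears late also costs little. Section 4 proves that this is always the case. Section 5 shows that $n$ has no computable bound in terms of the unit cell.

## 3 A Fault Model for Scalable QEC Programs

We use Haah's polynomial formalism [7]. Let $D\ge2$ and $\mathcal R=\mathbb F_2[x_1^{\pm1},\dots,x_D^{\pm1}]$, where $x_i$ is the unit translation along axis $i$.

**Definition 3.1.** A *fault model* is an $\mathcal R$-linear map $\partial:\mathcal R^n\to\mathcal R^m$. Elements of $\mathcal R^n$ are finite sets of faults on $\mathbb Z^D$, and elements of $\mathcal R^m$ are finite sets of detectors. The *charge* $[s]$ of a detector set is its class in $A=\mathcal R^m/\operatorname{im}\partial$. The model is *topological* if $A$ is finite. A *period* is an integer $\pi\ge1$ such that every $x_i^\pi$ acts trivially on $A$.

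The *instance of size $L$* is obtained by setting $x_1^L=x_2^L=1$. A *cycle* is a fault set of the instance with empty syndrome. It is *trivial* if it is the image of an element of $\ker\partial$. We write $d(L)$ for the least weight of a nontrivial cycle, with $d(L)=\infty$ if there is none.

Gröbner bases decide whether $A$ is finite. If it is, they compute $A$, a period, and a fault set for any syndrome of charge zero.

**Lemma 3.2.** *Put $a_i=1+x_i^L$. A set $E\in\mathcal R^n$ projects to a cycle if and only if $\partial E=a_1s_1+a_2s_2$ for some $s_1,s_2$. For any such expression, the cycle is trivial if and only if $([s_1],[s_2])=(a_2g,a_1g)$ for some $g\in A$.*

*Proof.* The first claim is immediate. The cycle is trivial if and only if $E+a_1E_1+a_2E_2\in\ker\partial$ for some $E_1,E_2$. This says that $a_1(s_1+\partial E_1)=a_2(s_2+\partial E_2)$. Since $a_1$ and $a_2$ are coprime, it holds if and only if $s_1+\partial E_1=a_2s$ and $s_2+\partial E_2=a_1s$ for some $s$. Take $g=[s]$. ∎

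In a topological model, the condition on $([s_1],[s_2])$ depends only on $L$ modulo $\pi$.

**Example 3.3 (Codes).** A translation-invariant qubit stabilizer code on $\mathbb Z^2$ is *topological* if every finitely supported Pauli operator that commutes with the generators is a finite product of generators. For such a code the generators can be chosen so that $A$ is finite [7], and such a choice can be found by search. Take single-qubit $X,Y,Z$ errors as faults and the generators as detectors. The trivial cycles are then those that multiply to stabilizers, so $d(L)$ is the code distance on the torus.

**Example 3.4 (Memory programs).** Fix a code and generators as above. A *round* is a translation-invariant Clifford circuit of constant depth and bounded range, with fresh ancillas. Without faults it measures the generators, disturbs the data no further, and reports local flag bits equal to zero. The program repeats the round any number of times. Its detectors are the flags and the sums of consecutive reports of each generator. We allow any translation-invariant set of local Pauli faults that includes single-qubit data errors between rounds and a flip of each single reported bit. This is a fault model with $D=3$.

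It has the same charge group as the code. Indeed, let $\Pi$ discard the flags and sum the other detectors over time. Then $\Pi\partial E$ is the syndrome of the data error left by $E$, so $\Pi$ induces a surjection of charge groups. If $\Pi s$ has charge zero, adding data errors makes $\Pi s=0$. Then $s$ is a sum of flags and of pairs of detectors consecutive in time, all of which come from flipped reports. So the surjection is injective.

By Lemma 3.2, a cycle is trivial exactly when it leaves a stabilizer on the data. Thus $d(L)$ is the circuit-level distance, minimized over the number of rounds.

## 4 A Cutoff Theorem and Its Proof Rule

Logarithms are in base 2. In the proofs, $c$ and $C$ are positive constants that are computable from the fault model and may change between occurrences. Lengths and diameters use the $\ell_1$ norm.

### 4.1 The theorem and the rule

**Theorem 4.1 (Cutoff).** *From a topological fault model with period $\pi$ one can compute $C$ with the following property. Let $0<\varepsilon\le1/2$ and $L_0(\varepsilon)=\lceil 2^{C\log^2(1/\varepsilon)}\rceil$. If $L,L'\ge L_0(\varepsilon)$ and $L\equiv L'\pmod\pi$, then either $d(L)=d(L')=\infty$ or*

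$$\left|\frac{d(L)}L-\frac{d(L')}{L'}\right|\le\varepsilon .$$

*Hence, on each residue class with finite distance, $d(L)=\alpha L+O(L\,2^{-c\sqrt{\log L}})$ for a computable real $\alpha>0$.*

We call $\alpha$ the *slope* of the class. For any rational $a>0$, the theorem gives the sound rule

$$\text{(Cutoff)}\qquad\frac{d(L)\ge aL\ \text{ for }L<L_0(\varepsilon)\qquad\quad d(L)\ge(a+\varepsilon)L\ \text{ for }L_0(\varepsilon)\le L<L_0(\varepsilon)+\pi}{d(L)\ge aL\ \text{ for all }L}.$$

The rule proves every true bound with $a$ below all slopes. It suffices to choose $\varepsilon$ so that $a+2\varepsilon$ is at most the least slope.

Each premise is a finite propositional query, even when the number of rounds is unbounded. To see this, link two faults when they flip a common detector. A lightest nontrivial cycle is connected, so its extent in time is at most $C$ times its weight.

### 4.2 Transporting charges

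Choose an $\mathbb F_2$-linear map $g\mapsto s_g$ from $A$ to $\mathcal R^m$ with $[s_g]=g$. For $p\in\mathbb R^D$, let $g@p$ be the translate of $s_g$ by the point of $(\pi\mathbb Z)^D$ nearest to $p$, with ties broken in a fixed way. It has charge $g$.

We use two operations, both called *transport*. At most $C$ faults turn a detector $\delta$ at site $p$ into $[\delta]@p$. At most $C(|p-q|+1)$ faults turn $g@p$ into $g@q$. Both are obtained by translating and concatenating finitely many fixed fault sets.

Any $k$ points of diameter $\rho$ lie on a path of length at most $C\rho k^{1-1/D}$ [12]. Collecting charges along this path gives the following.

**(T)** *Any $k$ detectors of diameter $\rho$ and total charge zero form the syndrome of at most $C(\rho k^{1-1/D}+k)$ faults.*

A *configuration* is a finite formal sum $b=\sum_j g_j\cdot p_j$ with $g_j\in A$, $p_j\in\mathbb R^D$ and $\sum_j g_j=0$. Let $\#b$ be the size of its support, and let $\lambda b=\sum_jg_j\cdot(\lambda p_j)$. Let $w(b)$ be the least weight of a fault set with syndrome $\sum_jg_j@p_j$. Clearly $w(b+b')\le w(b)+w(b')$.

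For $g\ne0$ and $u\in(\pi\mathbb Z)^D$, the cost $w_g(u)=w(g\cdot0+g\cdot u)$ satisfies

$$c|u|\le w_g(u)\le C|u|.\tag{2}$$

The upper bound is transport. For large $u$, some linked component of the fault set touches both $g@0$ and $g@u$. Otherwise the components touching $g@0$ would have syndrome $g@0$, contradicting $g\ne0$. For bounded $u\ne0$, the syndrome is nonempty, so $w_g(u)\ge1$.

The core of the proof is that $w$ is almost homogeneous.

**Theorem 4.2 (Scaling).** *In a topological fault model, for every configuration $b$, every $\lambda>0$ and every $0<\theta\le1/2$,*

$$w(\lambda b)\le(1+\theta)\,\lambda\, w(b)+(1+\lambda)\,2^{C\log^2(1/\theta)}\,\#b .$$

### 4.3 Necklaces

A *graph* $\Gamma$ is a finite multigraph without isolated vertices, drawn in $\mathbb R^D$ with straight edges of positive length. Some vertices are marked as *terminals*. Edges may cross or overlap in the drawing, but they meet in $\Gamma$ only at common vertices.

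A *part* $H$ is a finite union of nondegenerate closed subintervals of edges. A *port* of $H$ is a point of $H$ that is a terminal or lies in the closure of $\Gamma\setminus H$. Write $\ell(H)$ for its length and $k(H)$ for its number of ports. Parts are *non-overlapping* if their intersections have length zero. The graph is *$\kappa$-taut*, for $\kappa\ge1$, if every part satisfies

$$\ell(H)\le\kappa\big(\operatorname{diam}(H)\,k(H)^{1-1/D}+k(H)\big).\tag{3}$$

A uniformly shifted grid of coordinate hyperplanes with spacing $s$ meets $H$ in at most $\ell(H)/s$ points on average. This gives the following.

**(G)** *Some shift of the grid avoids all vertices and ports and meets $H$ in at most $\ell(H)/s$ points.*

A *cut* is a nonempty finite set of interior points of edges. A *bead* is a part whose set of ports is the union of two disjoint cuts, its *ends*. A *necklace* consists of disjoint cuts $P_0,\dots,P_{D+1}$ and non-overlapping beads $B_1,\dots,B_{D+1}$, where $B_i$ has ends $P_{i-1}$ and $P_i$. It is *$(\theta,r)$-thin* if

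$$\sum_{i=0}^{D+1}|P_i|\,(r+\operatorname{diam}P_i)\le\theta\min_i\ell(B_i).\tag{4}$$

**Lemma 4.3 (Covering).** *There is a function $R(\theta)=2^{C\log^2(1/\theta)}$, with $C$ computable from $\kappa$ and $D$, such that the following holds for $0<\theta\le1/2$. Let $\Gamma$ be $\kappa$-taut with $k$ terminals. Let $\mathcal B$ be a family of beads that contains at least one bead of every $(\theta,1)$-thin necklace. Then there are non-overlapping beads in $\mathcal B$ such that:*

1. *each has diameter at most $R(\theta)$ and belongs to a $(\theta,1)$-thin necklace;*
2. *the closure $H_0$ of the rest of $\Gamma$ satisfies $\ell(H_0)\le\theta\ell(\Gamma)+R(\theta)k$ and $k(H_0)\le\theta\ell(\Gamma)+k$.*

The proof is purely geometric and is given in Appendix A. We apply the lemma twice, first to optimal fault sets and then to optimal networks of segments.

### 4.4 From faults to networks and back

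Let $E$ be a lightest fault set for a configuration $b$. Place each fault at its site plus a small offset depending on its type, so that distinct faults have distinct positions. Join two faults of $E$ when they flip a common detector. Mark as terminals the faults that flip a detector of $\partial E$. There are at most $C\#b$ of these, and by minimality they include all isolated faults. Delete the isolated faults and call the result $\Gamma_E$.

Degrees in $\Gamma_E$ are bounded and edge lengths lie in $[c,C]$, so $\ell(\Gamma_E)\le Cw(b)$. For a part $H$, let $E_H$ be the set of faults that are vertices in $H$.

**Lemma 4.4.** *For every part $H$ of $\Gamma_E$, each detector of $\partial E_H$ lies within distance $C$ of a port, and $|E_H|\le C(\ell(H)+k(H))$. Moreover, $\Gamma_E$ is $C$-taut.*

*Proof.* A detector of $\partial E_H$ is flipped by some $f\in E_H$. If the detector lies in $\partial E$, then $f$ is a terminal. Otherwise it is also flipped by some $f'\in E\setminus E_H$, and the edge $ff'$ contains a port.

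An edge that meets $H$ either lies in $H$ or contains a port. This gives both $|E_H|\le C(\ell(H)+k(H))$ and $\ell(H)\le C(|E_H|+k(H))$.

Finally, $E_H$ is lightest for its own syndrome, since otherwise $E$ could be improved. That syndrome has at most $Ck(H)$ detectors and diameter at most $\operatorname{diam}(H)+C$. So (T) yields (3). ∎

Fix $\theta$ and put $R=R(\theta)+D\pi$. For $g\ne0$, define

$$\sigma_g(v)=\min\Big\{\sum_ut_uw_g(u):\ t_u\ge0,\ \sum_ut_uu=v\Big\},$$

where $u$ ranges over the points of $(\pi\mathbb Z)^D$ with $|u|\le R$. By (2), $\sigma_g$ is a norm with $c|v|\le\sigma_g(v)\le C|v|$, and these constants do not depend on $\theta$.

An optimal basic solution of this linear program uses at most $D$ vectors $u$. Concatenate $\lfloor t_u\rfloor$ optimal fault sets for each of them, and transport the charge over the remaining distance. This gives

$$w(g\cdot p+g\cdot q)\le\sigma_g(q-p)+CR.\tag{5}$$

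A *network* $N$ is a finite list of labelled segments $(g,p,q)$. Segments with $g=0$ or $p=q$ are always omitted. Its boundary is $\sum(g\cdot p+g\cdot q)$, its cost is $\sigma(N)=\sum\sigma_g(q-p)$, and $\#N$ is its number of segments. Let $\tau(b)$ be the infimum of the costs of networks with boundary $b$. Networks can be dilated, so $\tau(\lambda b)=\lambda\tau(b)$.

**Lemma 4.5.** $\tau(b)\le(1+C\theta)\,w(b)+CR\,\#b$.

*Proof.* We first note a crude bound, valid for every configuration $b'$:

$$\tau(b')\le C(w(b')+\#b').\tag{6}$$

Replace each fault of a lightest set by segments from its site to the sites of its detectors, labelled with their charges. These charges sum to zero, so the centre contributes no boundary. A bounded number of short segments for each point of $b'$ then makes the boundary equal to $b'$.

Now apply Lemma 4.3 to $\Gamma_E$, with $\mathcal B$ the family of all beads. For a selected bead $B$, choose a point in each end and round the two points to $z_B,z_B'\in(\pi\mathbb Z)^D$. Then $|z_B-z'_B|\le R$.

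By Lemma 4.4, each detector of $\partial E_B$ is close to one of the two ends. Transport it to the corresponding point $z_B$ or $z_B'$. By (4), this takes a fault set $T_B$ of weight at most $C\theta\ell(B)$. The total charge is zero, so $\partial(E_B+T_B)=g_B@z_B+g_B@z'_B$ for some $g_B$. Hence the segment $(g_B,z_B,z_B')$ costs at most $|E_B|+C\theta\ell(B)$. The sets $E_B$ are disjoint, so all these segments together cost at most $(1+C\theta)w(b)$.

It remains to supply the boundary $b'=b+\sum_B(g_B\cdot z_B+g_B\cdot z'_B)$. This configuration is realized by $E+\sum_B(E_B+T_B)$, whose faults are isolated faults or lie in $E_{H_0}$ or in some $T_B$. Lemmas 4.3 and 4.4 give $w(b')\le C(\theta w(b)+R\#b)$. By (4), each selected bead has $\theta\ell(B)\ge2$, so $\#b'\le\#b+C\theta w(b)$. Apply (6). ∎

The converse is harder. A nearly optimal network may have very many segments, and (5) charges $CR$ for each of them. We control their number by putting a price on segments.

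**Lemma 4.6.** $w(b)\le(1+C\theta)\,\tau(b)+2^{C\log^2(1/\theta)}\,\#b$.

*Proof.* For $\mu>0$, let $J_\mu(b)$ be the minimum of $\sigma(N)+\mu\#N$ over networks with boundary $b$. The minimum is attained. Indeed, the number of segments is bounded, components that miss the support of $b$ can be deleted, and the remaining endpoints lie in a bounded set. Also, $J_\mu(b)\to\tau(b)$ as $\mu\to0$.

*Step 1: Minimizers are taut.* Let $N$ be a minimizer for $\mu=1$. View it as a graph by identifying equal endpoints, with the support of $b$ as terminals. For a part $H$, subdivide $N$ at the ports of $H$, and let $e(H)$ be the resulting number of segments of $H$. The subdivision preserves $\sigma$ and adds at most $k(H)$ segments.

The boundary of $H$ is supported on its ports, so $H$ can be replaced by a labelled short path through them. Minimality gives

$$\sigma(H)+e(H)\le C\big(\operatorname{diam}(H)k(H)^{1-1/D}+k(H)\big).$$

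Thus $N$ is $C$-taut, with $C$ independent of $\theta$. We take $R(\cdot)$ large enough to serve both this constant and that of Lemma 4.4. Cutting $H$ by a unit grid as in (G), and applying the inequality in each cell, also gives

$$e(H)\le C(\ell(H)+k(H)).\tag{7}$$

*Step 2: Every thin necklace has a simple bead.* Let $0<\vartheta\le1/2$. Take a $(\vartheta,1)$-thin necklace in $N$, and let $\Delta$ be the left side of (4). Subdivide $N$ at its cuts.

For a cut point $p$, let $g_p$ be the label of its edge. The boundary of $B_i$ is $\sum_{p\in P_{i-1}\cup P_i}g_p\cdot p$, and it has total charge zero. Hence $g=\sum_{p\in P_i}g_p$ does not depend on $i$.

Choose $z_i\in P_i$, and let $S_i$ consist of the segments $(g_p,p,z_i)$ for $p\in P_i$. The network $B_i'=S_{i-1}+B_i+S_i$ has boundary $g\cdot z_{i-1}+g\cdot z_i$. Replace the necklace by

$$S_0+B'_1+\dots+B'_{D+1}+S_{D+1}.$$

This keeps the boundary of $N$. Together with the subdivision, it raises $\sigma(N)+\#N$ by at most $C\Delta$.

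Now consider the linear program

$$\text{minimize }\sum_{i=1}^{D+1}t_i\,\sigma(B_i')\quad\text{subject to}\quad t_i\ge0,\quad\sum_it_i(z_i-z_{i-1})=z_{D+1}-z_0 .$$

The all-ones vector is feasible. There are $D$ equations, so some optimal solution has a zero coordinate $t_j$. Dilate each $B_i'$ by $t_i$ and place the results end to end, starting at $z_0$. The boundary is unchanged, $\sigma$ does not increase, and all segments of $B'_j$ disappear. Minimality of $N$ forces

$$e(B_j)\le C\Delta\le C\vartheta\,\ell(B_j).$$

*Step 3: Minimizers have few segments.* Apply Lemma 4.3 with parameter $\vartheta$ to the family of beads with $e(B)\le C\vartheta\ell(B)$. Bounding the rest by (7), we obtain

$$\#N\le C\vartheta\,\sigma(N)+CR(\vartheta)\#b.$$

A minimizer $N_\mu$ for $J_\mu(b)$, dilated by $1/\mu$, is a minimizer for $J_1(b/\mu)$. Since $J_{2\mu}(b)\le J_\mu(b)+\mu\#N_\mu$, it follows that

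$$J_{2\mu}(b)\le(1+C\vartheta)J_\mu(b)+C\mu R(\vartheta)\#b.\tag{8}$$

*Step 4: Removing the price.* By (5), $w(b)\le J_{\mu_0}(b)$ for $\mu_0=CR$. Apply (8) with $\mu=2^{-i}\mu_0$ and $\vartheta=\theta/i^2$ for $i=1,2,\dots$. The product of the factors $1+C\theta/i^2$ is at most $1+C\theta$, for a larger $C$. Therefore

$$w(b)\le(1+C\theta)\tau(b)+C\mu_0\,\#b\sum_{i\ge1}2^{-i}R(\theta/i^2).$$

Since $\log^2(i^2/\theta)\le2\log^2(1/\theta)+8\log^2i$, the last term is at most $2^{C\log^2(1/\theta)}\#b$. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.6 to $\lambda b$, use $\tau(\lambda b)=\lambda\tau(b)$, and apply Lemma 4.5 to $b$. Then replace $\theta$ by $c\theta$. ∎

### 4.5 Proof of the cutoff theorem

Suppose that $d(L)<\infty$ and that $L$ is large compared with the range of the faults.

*The distance is linear.* Let $(h_1,h_2)$ be the pair $([s_1],[s_2])$ of a nontrivial cycle in Lemma 3.2. The set $a_1(h_1@0)+a_2(h_2@0)$ has charge zero and boundedly many detectors. By (T) and Lemma 3.2, $d(L)\le CL$.

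Lift a lightest nontrivial cycle to a set $E$ inside a fundamental domain of the torus. By averaging over the position of the domain, we may assume that at most $Cd(L)/L$ faults lie within twice the range of its sides. Every detector of $\partial E$ is flipped by one of these faults. Since the cycle is nontrivial, $\partial E\neq0$. Hence

$$d(L)\ge cL.\tag{9}$$

This argument for (9) applies to every fault model.

*Changing the size.* The set $\partial E$ has at most $C$ detectors, and they cancel in pairs on the torus. The members of a pair differ by $0$ or $\pm L$ in each periodic coordinate. Thus

$$\partial E=\sum_{j=1}^{k}(1+x_{i_j}^L)\,\delta_j,\qquad k\le C,$$

where $i_j\in\{1,2\}$ and $\delta_j$ is a single detector at some site $p_j$. With $\mathbf e_i$ the unit vectors, put

$$b=\sum_j\Big([\delta_j]\cdot p_j+\big(x_{i_j}^L[\delta_j]\big)\cdot(p_j+L\mathbf e_{i_j})\Big).$$

Transport gives $w(b)\le d(L)+C$.

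Let $L'\equiv L\pmod\pi$ and $\lambda=L'/L$. Translate $\delta_j$ by a vector of $(\pi\mathbb Z)^D$ to a detector $\delta'_j$ within distance $C$ of $\lambda p_j$. Then $x_{i_j}^{L'}\delta_j'$ has charge $x_{i_j}^L[\delta_j]$ and lies within distance $C$ of $\lambda(p_j+L\mathbf e_{i_j})$. So $\sum_j(1+x_{i_j}^{L'})\delta'_j$ is the syndrome of at most $w(\lambda b)+C$ faults.

These faults project to a cycle of size $L'$ with the same pair of charges as $E$. It is nontrivial by Lemma 3.2. Theorem 4.2 now gives

$$\frac{d(L')}{L'}\le\frac{d(L)}L+C\theta+2^{C\log^2(1/\theta)}\Big(\frac1L+\frac1{L'}\Big).$$

Take $\theta=c\varepsilon$, and then exchange $L$ and $L'$. This proves the inequality in Theorem 4.1. Convergence, the rate and computability follow from it, and the limit is positive by (9). ∎

## 5 Exact Verification Is Undecidable

### 5.1 The results

Let $\mathsf M$ be a deterministic two-counter machine started with both counters zero. An instruction either increments a counter, or tests it for zero and decrements it when it is positive. We may assume that $\mathsf M$ empties its counters before halting. Whether $\mathsf M$ halts is undecidable [13].

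**Theorem 5.1 (Codes).** *From $\mathsf M$ one can compute a two-dimensional translation-invariant topological CSS code with the following properties.*

1. *If $\mathsf M$ does not halt, then $d(L)=8L$ for every $L\ge1$.*
2. *If $\mathsf M$ halts, there is an $n$ such that $d(L)\le8L-\lfloor L/n\rfloor$ for every $L\ge1$.*

**Theorem 5.2 (Toric code programs).** *From $\mathsf M$ one can compute a constant-depth syndrome extraction round for the toric code, with local detectors and invariant under translations by $(8\mathbb Z)^2$. It uses auxiliary qubits, CNOT gates of bounded range, and preparations and measurements in the $X$ and $Z$ bases. Let $d(L)$ be its circuit-level distance on the $8L\times8L$ torus, with Pauli faults allowed at every location of any positive number of rounds. Then statements 1 and 2 above hold. They also hold if every deterministic parity of outcomes counts as a detector.*

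Together with Theorem 4.1, these results locate the limit of automation. Given a function $s\ge0$, a *verifier with slack $s$* is an algorithm that takes a code as in Example 3.3 and a rational $a$. It must accept if $d(L)\ge aL$ for all $L$. It must reject if $d(L)<aL-s(L)$ for some $L$.

**Corollary 5.3.** *A verifier with slack $\varepsilon L$ exists for every $\varepsilon>0$. No verifier with slack $s(L)=o(L)$ exists. Moreover, no sound proof system with mechanically checkable proofs proves all true claims "$d(L)=8L$ for every $L$", either for these codes or for the programs of Theorem 5.2.*

*Proof.* For the first claim, we may take $\varepsilon\le1/2$ rational. Accept exactly when $d(L)\ge aL$ for all $L<L_0(\varepsilon)+\pi$. A verifier with slack $o(L)$ would decide halting by Theorem 5.1. A proof system as stated would enumerate the machines that do not halt. ∎

### 5.2 Computing with weights

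**An automaton with positive tests.** Superposed faults can pass through each other. They can witness that two objects meet, but not that they are apart. We therefore first simulate $\mathsf M$ using only tests of the first kind.

Four *tokens* lie on $\mathbb Z$: a head with finitely many states, and pebbles 1, 2, 3. A *free* transition changes the state and moves the head by $\delta\in\{-1,0,1\}$. A *contact* transition requires the head to be on a specified pebble, changes the state, and moves both by $\delta$. The automaton is nondeterministic. It starts with all tokens together in state $q_0$, and accepts with all tokens together in state $q_f$.

Counter $i$ is the offset of pebble $i$ from pebble 3, which never moves. Each instruction begins and ends with the head on pebble 3.

- To increment, walk right zero or more steps, push pebble $i$ right by contact, walk left, and make contact with pebble 3.
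- To take the zero branch, make contact with pebble $i$ without moving.
- To take the positive branch, walk right at least one step, push pebble $i$ left by contact, walk left zero or more steps, and make contact with pebble 3.

Every completed subroutine executes its instruction correctly. So an accepting run exists if and only if $\mathsf M$ halts.

**Weighted faults.** Each site $(x,y)\in\mathbb Z^2$ has one detector for each pebble and one for each head state, including a new state *idle*. The coordinate $x$ plays the role of time. A *move* carries some tokens from $(x,y)$ to $(x+1,y+v)$. Its syndrome consists of their departure and arrival detectors. The following moves exist at every site.

| Move | Tokens carried | Head state | $v$ | Weight |
|---|---|---|---|---|
| pebble | one pebble | | $4$ | 2 |
| free | head | as in the transition | $4+\delta$ | 2 |
| contact | head and specified pebble | as in the transition | $4+\delta$ | 4 |
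| idle | all four | idle → idle | $0$ or $-4$ | 8 |
| start | all four | idle → $q_0$ | $0$ | 8 |
| accept | all four | $q_f$ → idle | $0$ | 7 |

Each token costs 2 per column, except that acceptance saves one unit in total. The upward drift will stop a lone token from circling the torus cheaply.

There are two further kinds of fault, both of weight 9. A *repair* flips two detectors of the same token, in any states, at equal or adjacent sites. A *source* flips the idle detector and the three pebble detectors at one site. Sources are used only for Theorem 5.2.

The unit cell has $1\times40$ sites, so size $L$ means the torus $\mathbb Z_L\times\mathbb Z_{40L}$. A fault *belongs to column $x$* if it lies within that column or joins it to column $x+1$. The *track* of a token in a fault set is the multiset of steps made by its moves and repairs. A column is *regular* if it has no repair or source and each token is carried by exactly one of its moves. A regular column is *accepting* if its move is an accept move. It has weight 7 in that case and weight 8 otherwise.

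**Lemma 5.4.** *In (a) and (b), let $E$ be a cycle of size $L$.*

*(a) Suppose that $E$ has weight less than $8L$. Then the four tracks cross from any column to the next equally often modulo 2. If $E$ has no sources, every track has even vertical winding.*

*(b) If $\mathsf M$ does not halt, every accepting column is followed, cyclically, by a non-regular column before the next accepting column.*

*(c) There is a cycle of weight $8L$ in which all columns are regular and every track has winding $(1,0)$. If $\mathsf M$ halts, there is such a cycle of weight $8L-\lfloor L/n\rfloor$, with $n$ independent of $L$.*

*Proof.* (a) Add the tracks of two tokens, cancelling the moves that carry both. The result has even degree at every site, since a source affects both tokens. It therefore splits into closed walks, whose steps come from distinct faults.

Consider such a walk, with total displacement $(iL,40jL)$. Each step has weight at least 2 and changes $y$ by at most 5. So $j\ne0$ would force weight at least $16L$.

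Suppose that $j=0$ and $i\ne0$. Then $4x-y$ changes by at least $4L$ in absolute value along the walk. Idle, start and accept moves have cancelled. Every other move changes $4x-y$ by at most 1 and has weight at least 2. A repair changes it by at most 4 and has weight 9. So the weight is at least $8L$.

Hence all these walks have zero displacement, which gives the first claim. Without sources, each single track has even degrees, and the bound for $j\neq0$ applies to it.

(b) Suppose that all columns from one accepting column to the next are regular. The two may be the same column, $L$ steps apart. Since the syndrome is empty, each token departs from the site and state in which it arrived.

After the first accept move, the tokens are together and the head is idle. The following columns must therefore be idle moves, a start move, and steps of the automaton, ending in an accepting configuration. Subtracting the drift gives an accepting run on $\mathbb Z_{40L}$ with fewer than $L$ steps. Relative positions change by at most one per step, so this run is also valid on $\mathbb Z$. Thus $\mathsf M$ halts.

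(c) For weight $8L$, use $L$ horizontal idle moves. Given an accepting run with $T$ steps, take a start move, the run, an accept move, and $T$ idle moves with $v=-4$. This block spans $n=2T+2$ columns, has weight $8n-1$, and returns the tokens to their initial height. Repeat it $\lfloor L/n\rfloor$ times and pad with horizontal idle moves. ∎

### 5.3 Proof of Theorem 5.1

*The weighted model.* Use moves and repairs. Every fault preserves the parity of the number of detectors of each token, and repairs generate all syndromes in which these parities are even. So $A=\mathbb F_2^4$, with trivial translation action. The pair $([s_1],[s_2])$ of Lemma 3.2 lists the horizontal and vertical winding parities of the four tracks. A cycle is thus nontrivial exactly when one of these parities is odd. Lemma 5.4(c) gives both upper bounds.

Suppose that $\mathsf M$ does not halt and that a nontrivial cycle has weight less than $8L$. By Lemma 5.4(a), every track has odd horizontal winding. So each token crosses from each column to the next an odd number of times.

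A non-regular column then contains a repair, or its moves carry at least six tokens at a cost of at least $7/4$ each. In both cases its weight is at least 9. By Lemma 5.4(b), there are at least as many non-regular columns as accepting ones. The total weight is therefore at least $8L$, a contradiction.

*The code.* Replace each fault of weight $w$ by $w$ qubits, with checks $Z_aZ_{a+1}$ between consecutive ones. For each detector, add a $Z$ check on the first qubits of the faults that flip it. Let $\partial$ be the resulting matrix of $Z$ checks. Its cokernel is still $A$.

Compute a matrix $G$ whose columns generate $\ker\partial$, and take these columns as $X$ checks. Nontrivial $X$-type logical operators now correspond to nontrivial cycles of the weighted model, with equal weights. So the $X$ distance satisfies statements 1 and 2.

The code is topological. For $X$-type operators this holds by the choice of $G$. For $Z$-type operators, note that $G$ and $\partial$ begin a free resolution of $A$. Hence, up to inverting the variables, the finitely supported $Z$-type operators that commute with all checks, modulo $Z$ checks, form the module

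$$\ker G^{\mathsf T}/\operatorname{im}\partial^{\mathsf T}=\operatorname{Ext}^1_{\mathcal R}(A,\mathcal R).$$

This module vanishes because the annihilator of $A$ contains a regular sequence of length two, namely $1+x_1,\ 1+x_2$ [23, Proposition 18.4].

By the argument for (9), the $Z$ distance is at least $cL$ for a computable $c$. Decreasing $c$ makes this valid for all $L\ge1$. Finally, encode each qubit in $N=\lceil8/c\rceil$ qubits with checks $X_aX_{a+1}$ and logical operators $X_1$ and $Z^{\otimes N}$. The code remains topological, its $X$ distance is unchanged, and its $Z$ distance becomes at least $8L$. Its distance therefore equals its $X$ distance. ∎

For Theorem 5.2, we let the head draw an $X$ string on the toric code at eight edges per column. Auxiliary qubits enforce the weights and the detectors. Appendix B gives the circuit and the proof.

## 6 Related Work

*Parameterized verification.* For concurrent systems, undecidability is due to Apt and Kozen [14], and cutoff theorems were developed by Emerson and Namjoshi [15]. Abdulla et al. [6] automatically verify input-output behaviour and equivalence of parameterized quantum circuits. Fault distance also involves a minimization over all fault sets.

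*Geometry of optimal networks.* Shifted grids and patching come from Arora's approximation schemes [11], which Gu, Wang and Kubica [10] adapted to topological codes. Searching for scales at which a short connected set looks like a curve is in the spirit of Jones [24]. The quantity $\tau$ is a relaxed line tension, as studied for dislocations by Conti, Garroni and Massaccesi [17]. Sharp results on homogenized costs are known for paths in periodic metrics [16] and for two-phase periodic lattice systems [18]. Our setting has several charges and faults that flip many detectors, and it requires a computable rate. These needs lead to Lemmas 4.3 and 4.6.

*Undecidability.* Cubitt, Pérez-García and Wolf [19] proved that the spectral gap of translation-invariant Hamiltonians is undecidable. Douglas and Mghirbi [20] proved undecidability of storage for noisy circuits that run a computation with non-Clifford gates. Our codes are commuting Pauli models, and our circuits run no such computation: the machine appears only in the lightest fault set. On the algebraic side, Lohrey and Steinberg [21] used tilings to prove undecidability of membership in subsemimodules over Laurent polynomial rings.

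## 7 Discussion and Future Works

For two-dimensional translation-invariant topological codes on the torus, finitely many instance checks can certify any fixed fraction less than one of the asymptotic distance. No algorithm and no effective proof system handles all exact claims.

The results have limitations. The constant in the cutoff is far too large for present solvers, so Theorem 4.1 does not yet give a practical tool. The undecidable instances have large unit cells, and the circuits of Theorem 5.2 use auxiliary parity detectors beyond the plain flags of Example 3.4. Three directions remain open.

1. *Boundaries and lattice surgery.* These need a covering lemma in which beads may run along boundaries and defects.
2. *Smaller cutoffs.* We do not know whether $L_0(\varepsilon)$ can be polynomial in $1/\varepsilon$.
3. *Exactly decidable classes.* Exact verification may be decidable for the toric code with plain flags, where the charge group has only four elements.

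## A Proof Omitted in Section 4.3

Constants in this appendix are computable from $\kappa$ and $D$. We first cover a constant fraction of the length.

**Lemma A.1.** *There are $0<\gamma<1$ and $C$ with the following property. Let $0<\theta\le1/2$, $r\ge1$ and $R\ge r\theta^{-C}$. Let $H$ be a part of a $\kappa$-taut graph with $\ell(H)\ge Rk(H)$. Then $H$ contains non-overlapping $(\theta,r)$-thin necklaces, each of diameter at most $DR$, whose shortest beads have total length at least $\gamma\ell(H)$.*

*Proof. Step 1: Pieces with few ports.* Cut $H$ by a grid of spacing $R$ as in (G). The *pieces* $K$ are the closures of the resulting connected components. They satisfy

$$\sum_Kk(K)\le k(H)+2\ell(H)/R\le3\ell(H)/R.$$

Call $K$ *good* if $\ell(K)>Rk(K)/6$. Good pieces carry at least half of $\ell(H)$.

We may assume that $R\ge12\kappa$. For a good piece, (3) gives $k(K)\ge1$ and $\operatorname{diam}(K)\,k(K)^{-1/D}\ge R/(12\kappa)$. Since $\operatorname{diam}K\le DR$, it follows that

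$$k(K)\le(12\kappa D)^D,\qquad\operatorname{diam}K\ge\frac R{12\kappa},\qquad\ell(K)\le C_1R.$$

There are thus at least $\ell(H)/(2C_1R)$ good pieces. It suffices to find, in each one, necklaces whose shortest beads have total length at least $cR$.

*Step 2: A scale at which slices cluster.* Since $K$ is connected, its projection to some axis, say the first, is an interval $I$ with $R/(12\kappa D)\le|I|\le R$. Let $K_t$ be the set of points of $K$ with first coordinate $t$. We exclude the finitely many $t$ that are coordinates of vertices or ports.

We have $\int_I|K_t|\,dt\le C_1R$. So $|K_t|\le M:=\lceil24\kappa DC_1\rceil$ on at least half of $I$.

Put $\eta=c_0\theta$, with $c_0\le1$ chosen below. A set of at most $M$ points has fewer than $M^2$ pairwise distances. So one of the intervals $(\eta^{j+1}R,\eta^jR]$ with $0\le j<M^2$ contains none of them. By pigeonhole, there are a scale $s=\eta^jR$ and a set $T\subseteq I$ of measure at least $c_1R$, where $c_1=1/(24\kappa DM^2)$, with this property:

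(∗) For $t\in T$, we have $|K_t|\le M$, and any two points of $K_t$ within distance $s$ are within distance $\eta s$.

*Step 3: Tubes.* Apply (G) to the other $D-1$ coordinates with spacing $s/D$. This divides space into tubes parallel to the first axis, with cross-sections of diameter at most $s$. Call a point of $K$ an *obstacle* if it is a port or lies on a tube wall. Since $s\le R$, there are at most $C_2R/s$ obstacles.

Tile $I$ by closed intervals of length $h=c_2s$, where $c_2=c_1/(4+8C_2)$, and discard the leftover end. Also discard each interval that contains the first coordinate of an obstacle, and each interval in which $T$ has measure less than $c_1h/4$. The measure of $T$ lost is at most

$$h+2C_2c_2R+c_1R/4\le c_1R/2.$$

So at least $c_1R/(2h)$ intervals remain.

Over each remaining interval, $K$ contains a path from one end to the other. The path meets no obstacle, so it stays in one tube. In this interval choose $t_0<\dots<t_{D+1}$ in $T$, with gaps at least $c_3h$, where $c_3=c_1/(4(D+2))$. Let $P_i$ be the portion of $K_{t_i}$ in the tube. Let $B_i$ be the portion of $K$ in the tube between $t_{i-1}$ and $t_i$.

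There are no obstacles here, so the ports of $B_i$ are exactly $P_{i-1}\cup P_i$. The path gives $\ell(B_i)\ge c_3h$. By (∗), $|P_i|\le M$ and $\operatorname{diam}P_i\le\eta s$.

Choose $c_0=c_2c_3/(2(D+2)M)$. For $C$ large enough,

$$\eta s\ge(c_0\theta)^{M^2}\theta^{-C}r\ge r.$$

The left side of (4) is then at most $2(D+2)M\eta s=\theta c_3h$, so the necklace is $(\theta,r)$-thin. The shortest beads of the necklaces found in $K$ have total length at least $c_1c_3R/2$. ∎

*Proof of Lemma 4.3.* Put $r_j=\theta^{-Cj}$ and $J=\lceil\gamma^{-1}\ln(1/\theta)\rceil$, with $C$ and $\gamma$ from Lemma A.1. Start with $H=\Gamma$ and run stages $j=J,J-1,\dots,1$. At the start of stage $j$ we maintain

$$k(H)\le k+\theta\,\frac{\ell(\Gamma)-\ell(H)}{r_j}.\tag{10}$$

If $\ell(H)<r_jk(H)$, stop. In this case (10) gives $\ell(H)\le r_Jk+\theta\ell(\Gamma)$.

Otherwise apply Lemma A.1 with $r=r_{j-1}$ and $R=r_j$. Each necklace obtained is also $(\theta,1)$-thin, so it has a bead in $\mathcal B$. Select one such bead from each necklace, remove the selected beads from $H$, and take the closure. This multiplies $\ell(H)$ by at most $1-\gamma$. By (4), removing a bead $B$ creates at most $\theta\ell(B)/r_{j-1}$ ports. Hence (10) holds with $j-1$ in place of $j$.

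If all $J$ stages run, then $\ell(H)\le(1-\gamma)^J\ell(\Gamma)\le\theta\ell(\Gamma)$. In either case, (10) bounds the number of ports as required. Every selected bead has diameter at most $Dr_J$, and $Dr_J\le 2^{C\log^2(1/\theta)}$ for a larger $C$. ∎

## B Proof of Theorem 5.2

Draw the $8L\times8L$ toric code so that $X$ errors are edges and $X$ checks are plaquettes. Its *vertical cuts* and *horizontal cuts* are the lines through plaquette centres, $8L$ of each kind. A nontrivial $X$-type logical operator crosses every cut of at least one kind an odd number of times. The same holds for $Z$-type operators on the dual lattice. As in [5], we count the cuts that a fault can affect. The circuit will use only CNOT gates, so the $X$ and $Z$ parts of faults propagate separately.

### B.1 A fan-out gadget

The following is a version of Shor's verified cat state [22]. Let $P$ be a list of $m$ target qubits.

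1. Prepare $b_1,\dots,b_m$ in $|0\rangle$, and copy $b_1$ to the others with CNOT gates. In the *random* version, prepare $b_1$ in $|+\rangle$ instead.
2. Make $m$ passes. In each pass, measure all parities $b_j\oplus b_{j+1}$, using fresh qubits as CNOT targets. Every outcome is a detector.
3. Apply a CNOT from each $b_j$ to the $j$th target, and discard the $b_j$.

**Lemma B.1.** *Suppose that $f$ faults in the gadget trigger none of its detectors. Then the $X$ error they put on the targets is either a sum of at most $f$ single flips, or the full pattern $P$ plus at most $f-1$ single flips.*

*Proof.* If $f\ge m$, the first alternative holds. Otherwise some pass has no fault, so the $X$ errors on all the $b_j$ agree during that pass. If they are all nonzero, at least one fault occurred earlier. From then on the $b_j$ act only as controls, so each later fault changes at most one target. ∎

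If only the second alternative holds, we say that the gadget *fires*.

### B.2 The round

Use the weighted model of Section 5.2 with moves, repairs and sources, and call its syndrome map $\partial'$. To distinguish them from circuit faults, we call its faults *elements*. Its charge group is $\mathbb F_2^4/\langle(1,1,1,1)\rangle$. The round has four phases.

1. For each element, prepare a block of nine qubits in $|0\rangle$.
2. Fix finitely many generators of $\ker\partial'$. For each translate of each generator, apply a random gadget to the blocks of its elements.
3. For each move of weight $w$, apply a non-random gadget. Its targets are the block of the move and $w-1$ fresh flag qubits in $|0\rangle$. If the move carries the head from $(x,y)$ to $(x+1,y')$, the targets also include a path of data qubits. The path runs horizontally from $(8x,\lfloor y/5\rfloor)$ for eight edges, and then along at most one vertical edge to $(8x+8,\lfloor y'/5\rfloor)$.
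4. Measure all blocks and flags in the $Z$ basis. Then measure the $X$ checks of the toric code, followed by its $Z$ checks, using one ancilla per check.

The detectors are the gadget detectors, the flags, the usual toric code detectors, and two kinds of block detector. The first kind requires the nine outcomes of a block to agree. The second requires the set of blocks with outcome 1 to have empty $\partial'$-syndrome.

All these detectors are local. Without faults they are silent, and phases 1–3 leave the data unchanged. Applying all translates of one gate in each layer gives constant depth.

### B.3 Upper bounds

A logical string of single-qubit data errors gives $d(L)\le8L$.

If $\mathsf M$ halts, take the lighter cycle of Lemma 5.4(c). For each of its moves, flip $b_1$ after its preparation and flip the $w-1$ flag outcomes. This uses $8L-\lfloor L/n\rfloor$ faults. The data receive a closed $X$ string that winds once horizontally.

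The flipped blocks form the given cycle. All four of its tracks have the same winding, so it is trivial for $\partial'$ by Lemma 3.2. It is therefore a sum of the patterns randomized in phase 2. The distribution of the whole measurement record is unchanged, so no deterministic parity detects these faults.

### B.4 The lower bound

Suppose that $\mathsf M$ does not halt, and that $f<8L$ faults trigger no detector and leave a logical error.

In phases 1–3, data qubits are only targets of CNOT gates, so a fault leaves $Z$ on at most one of them. A fault in phase 4 leaves a $Z$ error inside one $Z$ check and an $X$ error inside one plaquette. Each fault thus affects at most one dual cut of each kind, and the $Z$ part of the error is a stabilizer. So the $X$ part is a nontrivial logical operator.

By Lemma B.1, the $X$ errors on data, blocks and flags are a sum of at most $f$ contributions. Each contribution is a fired gadget, a single flip, or a subset of one plaquette. Each affects at most one horizontal cut. The logical error must therefore cross every vertical cut an odd number of times.

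Let $F$ be the set of moves whose gadgets fire in an odd number of rounds. In each round the flipped blocks form a cycle of $\partial'$, and so does the pattern of each random gadget. Remove these patterns and sum over the rounds. We obtain a cycle $E=F+N$, where every element of $N$ has a single flip on each of its nine qubits. A move of weight $w$ in $F$ accounts for $w$ contributions: its firing, and the $w-1$ flips that silence its flags.

Define the *cost* of column $x$ as the sum of three terms:

- the weights of its moves in $F$;
- nine for each of its elements in $N$;
- the number of contributions, other than fired gadgets, that affect one of its eight vertical cuts.

No contribution is counted twice, so the costs sum to at most $f$. The cost of a column is at least the weight of $E$ in it. Hence $E$ has weight less than $8L$, and Lemma 5.4(a) applies. A regular column costs at least 8, or at least 7 if it is accepting.

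Now consider a non-regular column. If it meets $N$, it costs at least 9. Otherwise $E$ and $F$ agree in this column, and there are two cases.

- Each token is carried an odd number of times. Then the moves carry at least six tokens in total, so the cost exceeds 9.
- Each token is carried an even number of times. Then the fired gadgets cross each of the eight vertical cuts evenly, so eight other contributions are needed. The cost is at least 8, and it is at least 10 unless $E$ is empty in this column.

An empty column cannot directly follow a regular one, because the arrival detectors would not cancel. So every non-regular column costs at least 8, and the first non-regular column after an accepting column costs at least 9. By Lemma 5.4(b), such a column exists for each accepting column, and different accepting columns give different ones. The costs therefore sum to at least $8L$, contradicting $f<8L$. Adding further detectors can only preserve this lower bound. ∎
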